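\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\ReLU}{ReLU}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of the stability of triangular implicit ResNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network used for long-term forecasting is applied many times, and its iterates must not blow up. Migus, Salomon and Gallinari (2023) gave a stability theorem for implicit ReLU ResNets whose weights are triangular with negative diagonal. We prove it in a few lines from one observation: a coordinate never decreases, and it stops moving when it is large. Under the original standing assumptions, this gives an explicit and sharp bound on each coordinate, valid for all times. The bound contains a bias term, which the original definition of stability omits. We show that the inequality without this term holds exactly when no bias is positive, and that it always holds for the difference of two trajectories.
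\end{abstract}

\section{Introduction and motivation}

An auto-regressive model forecasts a dynamical system by feeding each prediction back as the next input. Any growth produced by one step can therefore compound, and one would like conditions on the weights that rule this out.

Such conditions are often found by viewing a residual network (ResNet) as a numerical scheme. \citet{haber}, \citet{ciccone} and \citet{zhang} studied forward stability in this way, and \citet{reshniak} considered implicit residual layers. For forecasting, \citet{migus} proposed an implicit ResNet with triangular weights. Their Theorem 2.1 states that it is stable when the diagonal weights lie in $[-1,0)$. Their proof, the only one we know of, aims to show that every trajectory is bounded. It solves each scalar implicit equation by cases, compares the solution with an auxiliary linear recursion, expands that recursion as a sum of products, and estimates the resulting terms within an induction on the dimension.

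We keep their idea of taking the coordinates in triangular order and replace the rest by a check of one sign. No auxiliary recursion, solution formula or summation over time is needed, and no outside result is used. This also removes the comparison step, which can fail when the biases vary between layers (Section~\ref{sec:examples}).

Our ingredients have precedents in two lines of work. The first concerns well-posedness: \citet[Section 2.3]{elghaoui} solve triangular ReLU equations by back substitution, and we do the same. The second concerns logarithmic norms and diagonal dominance. \citet{desoer} applied logarithmic norms to the implicit Euler scheme, \citet{jafarpour} analysed implicit networks in weighted maximum norms, and \citet[Lemma 22]{davydov} show that implicit steps are non-expansive under a non-Euclidean monotonicity condition. With a suitable choice of weights, stability could also be deduced from that theory. We bypass it by looking at the first violation of the desired bound, a standard device for discrete maximum principles.

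\section{Method}

The network of \citet{migus} maps $x_0\in\mathbb{R}^M$ to the sequence defined by
\begin{equation}\label{eq:net}
x_{n+1}=x_n+\ReLU(W_nx_{n+1}+b_n),\qquad n\ge 0,
\end{equation}
where $\ReLU(t)=\max(0,t)$ acts on each coordinate and $W_n=(w_n^{(m,j)})$ is upper triangular. We write $x^{(m)}$ for the $m$th coordinate of $x$. Throughout, we assume that there are constants $P>0$ and $Q,B\ge0$ such that, for all $n$ and $m$,
\begin{equation}\label{eq:H}
w_n^{(m,m)}\le -P,\qquad |w_n^{(m,j)}|\le Q\quad (j>m),\qquad b_n^{(m)}\le B. \tag{H}
\end{equation}
These bounds are standing assumptions of \citet{migus}, made in their appendix under ``Definitions and notations''. They also bound the diagonal weights and the biases from below, which we do not need. Condition \eqref{eq:H} is automatic when finitely many layers with negative diagonals are repeated, as in their forecasting architecture.

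\subsection{Implicit ResNet stability analysis}\label{sec:analysis}

The conclusion of the original proof is that $(x_n)$ is bounded. Here is a complete proof of that statement.

\begin{quote}
Suppose not, and let $m$ be the largest index for which $(x_n^{(m)})_n$ is unbounded. Since $\ReLU\ge0$, this sequence is non-decreasing, so it tends to $+\infty$. The coordinates $j>m$ are bounded, so \eqref{eq:H} gives $(W_nx_{n+1}+b_n)^{(m)}\to-\infty$. By \eqref{eq:net}, $x_n^{(m)}$ is then eventually constant, a contradiction. \hfill$\square$
\end{quote}

Stability also asks how the bound depends on $x_0$. The same argument with an explicit threshold answers this, and is hardly longer. It is written out in Appendix~\ref{app:proof}.

\begin{theorem}[Stability theorem]\label{thm:main}
Assume \eqref{eq:H}. For every $x_0\in\mathbb{R}^M$, the recursion \eqref{eq:net} has a unique solution, and for all $n$ and $m$,
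\begin{equation}\label{eq:coord}
|x_n^{(m)}|\le (1+Q/P)^{M-m}\max\bigl(\norm{x_0}_\infty,\,B/P\bigr).
\end{equation}
Consequently, for $1\le p\le\infty$ and all $n$,
\begin{equation}\label{eq:norm}
\norm{x_n}_p\le C_p\max\bigl(\norm{x_0}_p,\,B/P\bigr),\qquad C_p:=M^{1/p}(1+Q/P)^{M-1}.
\end{equation}
\end{theorem}

These bounds involve neither a time horizon nor a step size. Indeed, inserting a factor $\Delta t>0$ in front of the ReLU in \eqref{eq:net} amounts to multiplying $W_n$ and $b_n$ by $\Delta t$, which leaves $Q/P$ and $B/P$ unchanged.

\subsection{Role of the biases}

The original theorem is phrased in terms of the following notion.

\begin{definition}[Stability in norm]\label{def:stab}
A scheme is stable in norm $L^p$ if each horizon $T$ admits a constant $C(T)$, not depending on $\Delta t$ or $x_0$, with $\norm{x_n}_p\le C(T)\norm{x_0}_p$ whenever $n\Delta t\le T$.
\end{definition}

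Taken literally, this forces the trajectory starting at $0$ to stay there, which is false as soon as one bias is positive. The theorem must therefore be read, as its original proof reads it, as a bound that may depend on the biases. Theorem~\ref{thm:main} also gives the literal inequality in every case where it is true.

\begin{corollary}[Homogeneous form]\label{cor:literal}
Under \eqref{eq:H}, the scheme \eqref{eq:net} satisfies Definition~\ref{def:stab} if and only if $b_n^{(m)}\le0$ for all $n$ and $m$. In that case one can take $C(T)=C_p$.
\end{corollary}

The purpose of Definition~\ref{def:stab} is to control the growth of errors. For errors, the homogeneous inequality holds whatever the signs of the biases.

\begin{proposition}[Error propagation]\label{prop:error}
Under \eqref{eq:H}, any two solutions of \eqref{eq:net} satisfy $\norm{x_n-y_n}_p\le C_p\norm{x_0-y_0}_p$ for all $n$ and $1\le p\le\infty$.
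\end{proposition}

Both statements are proved in Appendix~\ref{app:rest}. Neither is used in the proof of Theorem~\ref{thm:main}.

\section{Examples}\label{sec:examples}

We now test the constant, the assumptions and the earlier argument on explicit networks.

\paragraph{Sharpness}
Let all diagonal weights equal $-P$, all weights above the diagonal equal $Q$, and all biases equal $B$. Start from $x_0=0$. Each coordinate is non-decreasing and bounded, so $x_n$ has a limit $x_\infty$. Passing to the limit in \eqref{eq:net} shows that the ReLU vanishes at $x_\infty$, that is,
\[
Px_\infty^{(m)}\ge B+Q\sum_{j>m}x_\infty^{(j)} .
\]
Downward induction on $m$ gives $x_\infty^{(m)}\ge(1+Q/P)^{M-m}B/P$. Hence \eqref{eq:coord} becomes an equality in the limit, in all coordinates at once.

\paragraph{Necessity of the assumptions}
Having diagonal weights in $[-1,0)$ is not enough if one of the three uniform bounds in \eqref{eq:H} is dropped. With $b_n=0$ and either
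\[
W_n=\begin{pmatrix}-\frac1{n+1}&2\\0&-1\end{pmatrix}
\qquad\text{or}\qquad
W_n=\begin{pmatrix}-1&n+2\\0&-1\end{pmatrix},
\]
the unbounded sequence $x_n=(n,1)$ solves \eqref{eq:net}. So does $x_n=n$ when $M=1$, $W_n=-1$ and $b_n=n+2$. These examples lack only $P$, only $Q$ and only $B$, respectively.

\paragraph{Comparison with the original proof}
\citet{migus} place each coordinate between its initial value and an auxiliary sequence $v_n$, obtained by deleting the ReLU from that coordinate's equation. Take $M=1$, $W_n=-1$, $x_0=v_0=0$, $b_0=2$, and $b_n=0$ for $n\ge1$. Then $x_1=x_2=1$, while $v_{n+1}=(v_n+b_n)/2$ gives $v_2=1/2$. Thus $x_2>\max(x_0,v_2)$, and the comparison fails. In addition, their existence argument requires the spectral radius of $|W_n|$ to be less than $1$, which leaves out the permitted diagonal value $-1$. Theorem~\ref{thm:main} covers both situations.

\paragraph{Discussion}
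Since its coordinates are monotone and bounded, every trajectory converges. After linear decoding, the forecast therefore tends to a state that does not depend on time. This is consistent with the stable but inaccurate long-range forecasts reported by \citet{migus}. Note also that the four-sentence proof in Section~\ref{sec:analysis} applies to the explicit recursion $x_{n+1}=x_n+\ReLU(W_nx_n+b_n)$. Boundedness thus comes from the ReLU and the weight constraints, and does not require an implicit scheme.

\section{Conclusion}

The stability of triangular implicit ResNets reduces to the fact that a large coordinate switches off its own ReLU. This proves the theorem of \citet{migus}, with the bias term that its statement requires, under weaker assumptions and with a sharp bound on each coordinate. The same reasoning controls errors uniformly in time.

\appendix

\section{Details on the stability analysis}

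\subsection{Existence and uniqueness of the iterates}\label{app:exist}

Given $x_n$, row $m$ of \eqref{eq:net} is the equation $t-\ReLU(wt+g)=x_n^{(m)}$ in the unknown $t=x_{n+1}^{(m)}$. Here $w=w_n^{(m,m)}<0$, and $g$ depends on $x_{n+1}$ only through its coordinates $j>m$. The left-hand side equals $\min(t,(1-w)t-g)$, which is an increasing bijection of $\mathbb{R}$. The rows $m=M,M-1,\dots,1$ can therefore be solved in turn, each in exactly one way.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:proof}

\begin{proof}
Existence and uniqueness were shown in Appendix~\ref{app:exist}. Put $r=\max(\norm{x_0}_\infty,B/P)$ and $c_m=(1+Q/P)^{M-m}r$. Since $Qc_j=P(c_{j-1}-c_j)$ and $c_M=r$,
\begin{equation}\label{eq:c}
-Pc_m+Q\sum_{j>m}c_j=-Pr .
\end{equation}
Suppose that $|x_n^{(m)}|>c_m$ for some $n$ and $m$. Take the smallest such $n$, and then the largest such $m$. We have $n\ge1$, because $\norm{x_0}_\infty\le r\le c_m$. As $x_n^{(m)}\ge x_{n-1}^{(m)}\ge-c_m$, we must have $x_n^{(m)}>c_m$. Since $|x_n^{(j)}|\le c_j$ for $j>m$, \eqref{eq:H} and \eqref{eq:c} give
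\[
(W_{n-1}x_n+b_{n-1})^{(m)}\le-Pc_m+Q\sum_{j>m}c_j+B=B-Pr\le0 .
\]
So the ReLU vanishes in this coordinate, and $x_n^{(m)}=x_{n-1}^{(m)}\le c_m$, a contradiction. This proves \eqref{eq:coord}, and \eqref{eq:norm} follows from $\norm{x}_\infty\le\norm{x}_p\le M^{1/p}\norm{x}_\infty$.
\end{proof}

\subsection{Proofs of Corollary \ref{cor:literal} and Proposition \ref{prop:error}}\label{app:rest}

\begin{proof}[Proof of Corollary \ref{cor:literal}]
If no bias is positive, apply \eqref{eq:norm} with $B=0$. Conversely, Definition~\ref{def:stab} with $x_0=0$ gives $x_n=0$ for all $n$. Then \eqref{eq:net} reads $\ReLU(b_n)=0$, so no bias is positive.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:error}]
Let $e_n=x_n-y_n$, and define $c_m$ as above with $r=\norm{e_0}_\infty$, so that \eqref{eq:c} still holds. Suppose that $|e_n^{(m)}|>c_m$, with $n$ smallest and then $m$ largest. Again $n\ge1$. After exchanging $x$ and $y$ if necessary, $e_n^{(m)}>c_m$. By \eqref{eq:H} and \eqref{eq:c}, $(W_{n-1}e_n)^{(m)}\le-Pr\le0$. Since ReLU is non-decreasing,
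\[
e_n^{(m)}-e_{n-1}^{(m)}=\ReLU(W_{n-1}x_n+b_{n-1})^{(m)}-\ReLU(W_{n-1}y_n+b_{n-1})^{(m)}\le0 .
\]
Hence $e_n^{(m)}\le e_{n-1}^{(m)}\le c_m$, a contradiction. So $|e_n^{(m)}|\le c_m$ for all $n$ and $m$, and the same comparison of norms finishes the proof.
\end{proof}

\end{document}
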